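# A Tight Trade-off Between Moves and Updates in Compact Doubly-Linked Lists with Read-Only Cursors

Claude

*Autonomous unpublished manuscript*

## Abstract

In Shafiei's non-blocking doubly-linked list, moving a cursor only reads shared memory and takes $O(1)$ amortized steps. An update takes $O(c)$ amortized steps when $c$ cursors are active, even if no operations overlap. We determine how far this can be improved by *compact* implementations. These are implementations in which a process that runs alone can access a number of bits polynomial in the maximum list length and the logarithm of the number of operations.

For compact implementations with read-only cursors, we prove that moves of amortized cost $M$ force updates of amortized cost $c/(M+1)^{O(M)}$. The bound holds for arbitrary primitives and for randomized algorithms. Thus Shafiei's update bound is optimal in this class when moves take constant time.

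We also give a non-blocking implementation from single-word compare&swap that attains the whole trade-off, up to constant factors and an additive contention term for updates. In particular, each operation costs $O(\log c/\log\log c)$ amortized steps, and an update pays in addition only for the number of simultaneous updates.

## 1 Introduction

A process that traverses a shared list needs to keep its place while other processes delete items. Shafiei [12] specified a doubly-linked list with *cursors* for this purpose. When an item is deleted, every cursor on it advances to the next item. Her implementation is linearizable and non-blocking, and its cursors are *read-only*: creating a cursor, moving it and reading its item never change shared memory.

Let $\dot c(op)$ be the largest number of cursors simultaneously active during an operation $op$. Shafiei proved amortized bounds of $O(1)$ for a move and $O(\dot c(op))$ for an update. The second bound resembles the contention term common in non-blocking data structures, but it counts idle cursors too. An idle cursor must later walk through the deleted nodes that separate it from the list, and each deletion pays for this walk once per cursor. A single writer among many occasional readers is therefore charged for all of them.

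We show that this charge cannot be avoided unless moves become slower, cursors write, or the implementation keeps much of its history accessible. We call an implementation *compact* if the memory that a lone process can still access has size polynomial in the maximum list length and the logarithm of the number of operations. Shafiei's implementation is compact. Section 3 gives the precise definition.

The lower bound uses a short list that is updated only at its right end. The final location of a cursor depends on events at $k$ different time scales. A compact updater forgets most of these events, and the only record of them is in cells that it never touches again. Different scales leave their records in different cells, so the cursor must read $\Omega(k)$ cells. It cannot share what it learns, so every other cursor at the same location repeats the work.

Our results, for $c$ cursors, are as follows.

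- In every compact implementation with read-only cursors, moves of amortized cost $M$ force updates of amortized cost $c/(M+1)^{O(M)}$. This holds even if operations never overlap.
- In this class, constant-time moves therefore force updates of cost $\Omega(c)$. Updates of cost $c^{1-\varepsilon}$, for fixed $\varepsilon>0$, force moves of cost $\Omega(\log c/\log\log c)$.
- One non-blocking implementation in the class achieves, for all $k$ simultaneously, amortized cost $O(k)$ per operation plus $O(\dot u+c/k!)$ per update. Here $\dot u$ is the number of simultaneous updates.
- That implementation satisfies Shafiei's bounds. It also has amortized cost $O(\log c/\log\log c)$ per operation plus $O(\dot u)$ per update.

## 2 Related Work

Valois [17] used cursors in a non-blocking singly-linked list, and Sundell and Tsigas [15] used them in a doubly-linked list. In both, a process may have to write in order to restore its cursor. To our knowledge, Shafiei's bounds [12] are the best published for her specification, and no time lower bound in terms of the number of cursors has been published.

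Attiya, Fouren and Ko [3] proved amortized lower bounds for lists and other objects that grow with point contention, up to $\log\log p$ for $p$ processes. Our lower bound uses executions with point contention one. Readers that do not write are known to cause space lower bounds for registers [5, 18] and impossibility results for adaptive snapshots [14].

Relocating cursors is a union-find problem, since a deletion unites the cursors of two adjacent items. Our lower bound divides time into geometrically growing scales, an idea from the chronogram method of Fredman and Saks [8]. The union-find lower bounds of [1, 8] use unions of arbitrary sets and weaken as updates are given more time. Unions of adjacent intervals of a fixed list take only constant amortized time [9]. Our proof counts none of the updater's steps. It uses only the bound on the updater's accessible memory.

Our implementation builds on several known techniques. The wide union-find trees come from Blum [6] and Smid [13], and shortening paths by compare&swap (CAS) comes from concurrent union-find [2, 11]. Updates help one another as in [4, 16] and flag the predecessor first as in [7]. Reading an object through the descriptor of its owner follows [10]. We add a rule that lets a reader stop early in a changing tree, and a way of assigning path shortening to deletions that keeps its cost additive in the contention.

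## 3 The Sequential Specification and the Model

We use the specification of [12]. The list is a sequence of items ending with a permanent item EOL, which is initially the only item. A cursor belongs to the process that created it. It has an item and two bits, *invDel* and *invIns*.

- createCursor and resetCursor place a cursor on the first item, and destroyCursor discards it.
- get returns the value of the cursor's item.
- moveLeft and moveRight move the cursor by one item and return true, or return false if there is no such item.
- insertBefore adds an item just before the cursor's item, sets *invIns* in the other cursors on that item, and returns true.
- delete returns false on EOL. Otherwise it removes the item, advances all cursors on it to the next item, sets *invDel* in those other than the caller's, and returns true.

A get, move or update called with *invDel* set returns invalidCursor instead, as does an insertBefore called with *invIns* set. Every operation leaves both bits of its own cursor false.

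The *updates* are insertBefore and delete. A cursor is *active* between the linearization points of its creation and destruction. Let $\dot u(op)$ be the largest number of updates simultaneously pending during $op$. Then $\dot u(op)\le\dot c(op)$.

**Memory.** Shared memory is an array of cells, and a step applies an atomic primitive to one cell. Cells are allocated at consecutive addresses, and unallocated cells hold 0. As in [12], garbage collection is free and invisible to the program, so we treat addresses as never being reused. Any number of processes may participate. Cursors are *read-only* if createCursor, get and the moves neither modify nor allocate shared cells. They may read any address.

**Compactness.** Fix a process $u$. In a *solo history*, $u$ creates one cursor and performs complete operations with it, inserting only the value 0. After a solo history, an allocated cell is *dead* if no solo history extending it accesses the cell. The *live state* consists of the local state of $u$, the allocation pointer, and the addresses and contents of the allocated cells that are not dead.

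An implementation is *compact* if there is an integer $a\ge1$ with the following property. For all $\ell,t\ge2$, the solo histories with at most $t$ operations and never more than $\ell$ items end in at most $2^{(\ell+\log t)^a}$ different live states. Logarithms are binary.

In a garbage-collected language, it suffices that the memory reachable by $u$ has $(\ell+\log t)^{O(1)}$ bits. In Shafiei's implementation, the only cells that are not dead are those of the nodes in the list and the status fields of their descriptors. Its live state has $O(\ell\log t)$ bits.

**Cost.** An implementation has *sequential cost $(M,U)$ for $c$ cursors* if every fixed sequence of $n$ non-overlapping operations, with $m$ updates and at most $c$ cursors, takes at most $Mn+Um$ steps. For a randomized implementation, steps are counted in expectation and responses must always be correct. Shafiei's implementation has sequential cost $(O(1),O(c))$.

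**Theorem 1.** *For every compact linearizable implementation with read-only cursors there is a constant $\gamma$ such that, for all integers $M,U\ge1$ and $c\ge2$, sequential cost $(M,U)$ for $c$ cursors implies*
$$U\ge \frac{c}{(M+1)^{\gamma M}}.$$

Let $\lambda(x)=\log x/\log\log x$ for $x\ge16$, and let $\lambda(x)=2$ otherwise.

**Theorem 2.** *There is a deterministic, compact, linearizable, non-blocking implementation from single-word CAS with read-only cursors that has the following bounds. A finite execution with $n$ operations, $m$ updates and at most $c$ simultaneously active cursors takes*
$$O\Big(n+\sum_{\text{updates }op}\dot u(op)+H\Big)$$
*steps, where $H$ satisfies all of*

1. $H\le\sum_{\text{updates }op}\dot c(op)$,
2. $H=O(kn+cm/k!)$, *uniformly over integers $k\ge1$,*
3. $H=O\big(\sum_{\text{all }op}\lambda(\dot c(op))\big)$.

*When no update is pending, $O(\ell\,\lambda(m))$ words are reachable from the head of a list of $\ell$ items.*

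Statement 1 recovers Shafiei's bounds. Statement 2 gives sequential cost $(O(k),O(1+c/k!))$. This matches Theorem 1 when $k$ is a large enough constant multiple of $M$.

## 4 The Lower Bound

Fix an implementation as in Theorem 1, with compactness constant $a$ and sequential cost $(M,U)$ for $c$ cursors. Choose an integer $\eta$, depending only on $a$, with $40^{\eta-2a-1}\ge16(2\eta)^a$. Set
$$k=32M+8,\qquad B=k^{\eta},\qquad T=10B^k,\qquad S=(2\eta k^2)^a .$$
Since $k\ge40$, we have $B\ge 8k(S+1)$ and $k+2+\log T\le2\eta k^2$. So solo histories with at most $T$ operations and at most $k+2$ items end in at most $2^S$ live states.

**The updater.** Process $u$ creates a cursor and uses three routines. Each begins and ends with the cursor on EOL. The *top* item is the one just before EOL.

- *Push* is insertBefore with value 0.
- *Keep* is moveLeft, moveLeft, delete, moveRight. It deletes the item before the top, whose cursors advance to the top.
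- *Drop* is moveLeft, delete, get, get. It deletes the top, whose cursors advance to EOL. The gets give it the same length as keep.

A *block of height 0* is a push. A *block of height $j\ge1$* is a push followed by $B$ blocks of height $j-1$, called its *children*. Each child is followed by a *decision*, which is keep or drop, and we say that the child is *kept* or *dropped*. The net effect of a block is to add one item before EOL. It deletes no item that was present when it began.

Process $u$ performs one block of height $k$. This contains at most $2B^k$ blocks in all, so $u$ performs at most $T$ operations. The list never has more than $k+2$ items.

**The readers.** Before the first push, each of $c-1$ other processes creates a cursor, which is on EOL. Just after a chosen block $\beta_0$ of height 0, each reader performs moveLeft. After $u$ finishes, each reader performs get twice. The readers do not affect $u$, so the steps of $u$ form a solo history.

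Let $\beta_j$ be the block of height $j$ that contains $\beta_0$. If $\beta_0,\dots,\beta_{j-1}$ are all kept, the readers are on the top item at the end of $\beta_j$. This follows by induction on $j$. Keeping $\beta_{j-1}$ puts the readers at the list index of the item first pushed by $\beta_j$. Each later child of $\beta_j$, together with its decision, leaves them at that index.

Hence a reader's second get returns 0 if $\beta_0,\dots,\beta_{k-1}$ are all kept. Otherwise the first of these blocks to be dropped sends the readers to EOL, and the second get returns EOL.

**The distribution.** Let each decision independently be drop with probability $1/k$, and let $X$ be the sequence of decisions. Choose $\beta_0$ uniformly and independently of $X$.

If the implementation is randomized, give the $i$th operation of each process its own random string, and fix all these strings. With probability one, the executions for all the finitely many pairs $(X,\beta_0)$ terminate. Since keep and drop have equal length, each point of the schedule uses the same string for every $X$.

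Consider a block $\beta$ of positive height. Let $\sigma_\beta(X)$ be the live state at its end. For a live state $\sigma$, a child of $\beta$ is *$\sigma$-forced* under $X$ if there is no sequence $X'$ that

- agrees with $X$ before the decision following that child,
- drops that child, and
- has $\sigma_\beta(X')=\sigma$.

The child is *forced* if it is $\sigma_\beta(X)$-forced.

**Lemma 3.** *The expected number of forced children of $\beta$ is at most $k(S+1)$.*

*Proof.* Fix $\sigma$. Whether a child is $\sigma$-forced depends only on the decisions before its own. So the probability that there are at least $f$ such children and the first $f$ are all kept is at most $(1-1/k)^f\le e^{-f/k}$.

If $\sigma_\beta(X)=\sigma$, then every $\sigma$-forced child is kept, since otherwise $X'=X$ would contradict the definition. Summing over $\sigma$, the probability of at least $f$ forced children is at most $2^Se^{-f/k}$. The expectation is therefore at most
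$$kS+\sum_{f>kS}2^Se^{-f/k}\le kS+\sum_{i\ge1}e^{-i/k}\le kS+k.\qquad∎$$

Call $j\in\{1,\dots,k\}$ *good* if $\beta_0,\dots,\beta_{k-1}$ are all kept and $\beta_{j-1}$ is not a forced child of $\beta_j$.

**Lemma 4.** *The number of cells that a reader reads in its two gets is at least the number of good indices.*

*Proof.* Let $D_j$ be the set of cells that are dead at the end of $\beta_j$ under $X$. Dead cells stay dead, so $D_0\subseteq\dots\subseteq D_k$. It suffices to show that the reader reads a cell of $D_j\setminus D_{j-1}$ for each good $j$.

Since $\beta_{j-1}$ is not forced, some $X'$ agrees with $X$ until the end of $\beta_{j-1}$, drops $\beta_{j-1}$, and reaches the same live state at the end of $\beta_j$. Choose $X'$ to agree with $X$ after $\beta_j$ as well. We compare the final memories under $X$ and $X'$.

A cell of $D_{j-1}$ has the same content in both. The histories coincide until the end of $\beta_{j-1}$, and neither accesses the cell afterwards.

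A cell outside $D_j$ also has the same content in both. At the end of $\beta_j$ the live states are equal, so the dead set is $D_j$ in both histories and the memories agree outside it. From then on, $u$ performs the same operations with the same random strings, starting from the same local state and allocation pointer. It never accesses $D_j$, so it takes the same steps in both histories.

Thus the final memories differ only within $D_j\setminus D_{j-1}$. The reader begins its gets in the same local state in both executions, because its moveLeft precedes the point where they diverge. Its second get returns 0 under $X$ and EOL under $X'$. So it reads a cell where the memories differ. ∎

*Proof of Theorem 1.* The blocks $\beta_0,\dots,\beta_{k-1}$ are all kept with probability $(1-1/k)^k\ge1/4$. Given $\beta_j$ and $X$, the block $\beta_{j-1}$ is a uniformly random child of $\beta_j$. By Lemma 3, it is forced with probability at most $k(S+1)/B\le1/8$. So each index is good with probability at least $1/8$.

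By Lemma 4, each reader takes at least $k/8=4M+1$ steps in expectation. Averaging over the random strings, there is a fixed pair $(X,\beta_0)$ for which the readers together take at least $(c-1)(4M+1)$ expected steps. Each reader performs four operations, and $u$ performs at most $T$. Therefore
$$(c-1)(4M+1)\le M\big(4(c-1)+T\big)+UT .$$
It follows that $c/2\le c-1\le(M+U)T\le2MUT$. Hence $U\ge c/(40Mk^{\eta k})$. Since $k=32M+8$, the denominator is at most $(M+1)^{\gamma M}$ for a constant $\gamma$ that depends only on $a$. ∎

## 5 The Non-blocking Implementation

Each item is represented by a Node and owns a union-find tree of Handles. A deletion unites the trees of the deleted item and its successor. A cursor that finds its Node deleted climbs a tree to recover its location.

Nodes and Handles keep their changing data in a field *box*, which points to an immutable Box $\langle state,owner\rangle$. Every CAS on this field installs a newly allocated Box. The owner is null or an Info object describing an update. An object whose Box has owner $I$ is *flagged for $I$*. The objects are as follows.

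- A **Position** is an immutable object with one field, *node*. A Node gets a new Position whenever an item is inserted just before it. A cursor stores one Position, *pos*.
- A **Node** has an immutable value *val*. Its state is $\langle self,prv,nxt,group\rangle$ while it is in the list, and $\mathrm{gone}(h)$, for a Handle $h$, afterwards. The first three components are the current Positions of the Node and of its neighbours.
- A **Handle** has an immutable *rank*, a state $\langle pos,parent\rangle$, and a shortcut pointer *jump*, initially null. It is *retired* once its parent is not null.
- A **Group** is an immutable set of Handles of equal rank, called its *members*. It records its *size*, a member called its *leader*, and the Node for which it was created, called its *home*. It is stored as a single Handle or as pointers to two smaller Groups. So two Groups can be united in constant time, and members can be listed in linear time.
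- An **Info** object holds the type and arguments of an update, and a field *plan*, initially null.

The list initially consists of a sentinel *head*, the EOL Node and a sentinel *tail*. The EOL Node has a Group with one Handle of rank 0, whose *pos* is that Node's Position. The sentinels have no Group.

Consider an update at a Node $y$ with predecessor $x$ and successor $z$. Let $G_y,G_z$ be the Groups of $y,z$, with leaders $h_y,h_z$. The *targets* of the update are $x,y,z,h_y$ and, for a deletion, $h_z$, in that order. Each target after $x$ is determined by the states of the earlier ones. A *plan* lists the targets, a new state for each, and a Position called the *result*. It is computed in constant time from the targets' states.

An **insertion plan** creates a Node $w$ with Position $P_w$, and a new Position $P_y$ for $y$. It gives $w$ a Group with one new Handle of rank 0 and state $\langle P_w,\text{null}\rangle$. It sets the *self*, *prv* and *nxt* components of $x,w,y,z$ to link them in this order, using the new Positions. It gives $h_y$ the state $\langle P_y,\text{null}\rangle$. The result is $P_y$.

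A **deletion plan** links $x$ and $z$ to each other and gives $y$ the state $\mathrm{gone}(h_y)$. Let $d_r=r+2$. The new Group $G$ of $z$ is chosen as follows.

- (i) If $h_y$ and $h_z$ have different ranks, $G$ is whichever of $G_y,G_z$ has the larger rank.
- (ii) If both have rank $r$ and $|G_y|+|G_z|<d_r$, then $G=G_y\cup G_z$, with leader $h_z$ and home $z$.
- (iii) If both have rank $r$ and $|G_y|+|G_z|\ge d_r$, then $G$ consists of one new Handle of rank $r+1$, and has home $z$.

Let $P$ be the Position of $z$ and $h$ the leader of $G$. The plan gives $h$ the state $\langle P,\text{null}\rangle$. It gives each of $h_y,h_z$ other than $h$ the state $\langle P,h\rangle$. The result is $P$.

**Detailed Description of the Algorithms.** An update first flags $x$. If this succeeds, we say that its Info object is *installed*, and the update is never abandoned. Helpers flag the remaining targets and agree on a plan by CAS. That successful CAS *commits* the update. Before flagging $x$, a deletion calls flatten to shorten the paths in its Node's Group. Helpers do not repeat this work. The operation destroyCursor takes no shared steps.

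```
 1 read(v)                                    ▷ v is a Node or a Handle
 2   b ← v.box
 3   if b.owner ≠ null and b.owner.plan ≠ null then
       return the state that this plan gives v
 4   return b.state

 5 createCursor(), resetCursor(c):  c.pos ← read(head).nxt

 6 get(c), moveLeft(c), moveRight(c)
 7   y ← c.pos.node;  s ← read(y)
 8   if s = gone(h) then {c.pos ← relocate(h); return invalidCursor}
 9   c.pos ← s.self
10   get:       return y.val
11   moveLeft:  if s.prv.node = head then return false
                else {c.pos ← s.prv; return true}
12   moveRight: if y.val = EOL then return false
                else {c.pos ← s.nxt; return true}

13 relocate(h)
14   run ← 1
15   loop
16     s ← read(h)
17     if s.parent = null or run = 4 then return s.pos
18     g ← h.jump;  if g = null then g ← s.parent
19     if g.rank = h.rank then run ← run + 1 else run ← 1
20     h ← g                                  ▷ a hop from h

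21 insertBefore(c, val), delete(c)
22   y ← c.pos.node;  last ← null
23   loop
24     b ← y.box;  s ← b.state
25     if b.owner ≠ null then {help(b.owner); continue}
26     if s = gone(h) then {c.pos ← relocate(h); return invalidCursor}
27     if inserting and s.self ≠ c.pos then
         {c.pos ← s.self; return invalidCursor}
28     if deleting and y.val = EOL then {c.pos ← s.self; return false}
29     if deleting and s.group.home = y and s.group ≠ last then
         {flatten(s.group); last ← s.group}
30     x ← s.prv.node;  b ← x.box
31     if b.owner ≠ null then {help(b.owner); continue}
32     if b.state is gone or b.state.nxt ≠ s.self then continue
33     I ← new Info(type of update, val, x, b.state)
34     if CAS(x.box, b, new Box(b.state, I)) then           ▷ flag CAS
35       {help(I); c.pos ← result of I.plan; return true}

36 help(I)
37   for each target v of I after x, in order
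38     s[v] ← flag(I, v);  if s[v] = null then go to line 40
39   CAS(I.plan, null, plan computed from I and s[·])       ▷ commit
40   for each target v listed in I.plan
41     b ← v.box
42     if b.owner = I then
         CAS(v.box, b, new Box(state that I.plan gives v, null))

43 flag(I, v)
44   loop
45     b ← v.box
46     if I.plan ≠ null then return null
47     if b.owner = I then return b.state
48     if b.owner ≠ null then help(b.owner)
49     else CAS(v.box, b, new Box(b.state, I))              ▷ flag CAS

50 flatten(G)
51   for each member g of G other than its leader
52     j ← g.jump;  p ← j;  if p = null then p ← read(g).parent
53     q ← read(p).parent
54     if q ≠ null then CAS(g.jump, j, q)
```

The test $run=4$ on line 17 is the early stopping rule. We will show that a reader can meet four Handles of equal rank only if the tree changed during its climb. It may then return a Position recorded during its own operation.

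## 6 Correctness Proof

The proof has three parts. We ignore objects created for plans that lose the CAS on line 39, since they are never published. The *logical state* of an object is what read would return if executed atomically. From now on, states are logical states.

A Node is *listed* if it is not gone. Following [12], let $\mathrm{real}(y)=y$ if $y$ is listed. Otherwise let $\mathrm{real}(y)=\mathrm{real}(z)$, where $z$ was the successor of $y$ when $y$ was deleted.

**Invariant 5.**

1. *The listed Nodes form a sequence from head to tail, with EOL just before tail. Their prv and nxt components are the current Positions of their neighbours.*
2. *The Handles form a forest with one tree for each listed non-sentinel Node. Its root is the leader of that Node's Group and holds that Node's current Position. If $y$ has state $\mathrm{gone}(h)$, then $h$ is in the tree of $\mathrm{real}(y)$.*
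3. *Ranks do not decrease from child to parent, and only case (ii) creates a link between equal ranks. A listed Node's Group consists of its leader and the leader's descendants of the same rank $r$. It has fewer than $d_r$ members.*
4. *A retired Handle never changes state or gains descendants. A parent can be retired only by a later deletion than the one that retired its child.*

These statements hold initially. Each plan of Section 5 preserves them when it is applied atomically to the states from which it was computed. Part 1 shows that states change only in this way.

### Part 1: Flagging

**Lemma 6.** *Let $I$ be installed. Until $I$ commits, the objects flagged for $I$ keep their Boxes and form a prefix of its targets, as determined by the current states. All targets are flagged for $I$ when it commits, and no flag CAS for $I$ succeeds afterwards. States change only at commits, and each commit applies a plan computed from the current states.*

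*Proof.* We prove this and Invariant 5 together, by induction on the execution.

A flagged Box is replaced only on line 42, after its owner has committed. So an object flagged for $I$ keeps its Box and state until $I$ commits. By lines 32 and 34, $x$ is listed with successor $y$ when it is flagged, and it remains so until the commit. A helper proceeds to the next target only after seeing the previous one flagged for $I$. Hence all helpers find the same targets and the same states, and these states are still current at the commit.

Consider a flag CAS for $I$ on line 49 that is executed after the commit. By line 46, its expected Box was read before the commit. That Box was unflagged, so the object was flagged for $I$ between the read and the commit. Boxes are not reused, so the CAS fails.

Thus a successful flag CAS leaves the state unchanged, and so does line 42. The commit changes the states of the targets to those in the plan and publishes the new objects. ∎

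When a call to help($I$) returns, $I$ has committed and no object is flagged for $I$, then or later. In particular, all flags of $I$ exist within the interval of the update that created it.

**Lemma 7.** *A call to read($v$) returns the state of $v$ at some configuration during the call.*

*Proof.* If it returns on line 4, take the read of $v.box$. If it returns on line 3, take the later of that read and the configuration just after the owner commits. By Lemma 6, $v$ has the Box that was read at that time. ∎

**Lemma 8.** *Suppose an update commits, and let $s$ be the state it last read on line 24. Just before the commit, $y$ is listed with Position $s.self$ and Group $s.group$. If the update is a deletion, some call to flatten($s.group$) has completed by then.*

*Proof.* At the read on line 24, $x$ precedes $y$. At the read on line 30, $x$ is listed and its *nxt* is $s.self$. Positions are not reused, so nothing was inserted just before $y$ between these reads. From the second read until the commit, the state of $x$ does not change. So $x$ precedes $y$ throughout, and $y$ keeps its Position. The Group of $y$ changes only when its predecessor is deleted, so it is also unchanged.

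Now consider a deletion. If the Group's home is $y$, this deletion flattened the Group on line 29. Otherwise the Group left its home through case (i) of the deletion of that home, and that earlier deletion flattened it. ∎

### Part 2: Shortcuts

For a retired Handle $g$, let $\mathrm{up}(g)$ be $g.jump$ if that is not null, and the parent of $g$ otherwise. A successful CAS on line 54 moves $\mathrm{up}(g)$ from $p$ to the parent of $p$. So $\mathrm{up}(g)$ is always a proper ancestor of $g$, and it only moves upward.

**Lemma 9.** *Suppose $h$ has been retired with a parent of the same rank. For every proper descendant $g$ of $h$ of that rank, $\mathrm{up}(g)$ is $h$ or an ancestor of $h$.*

*Proof.* We use induction on the order of retirement. The Handle $h$ was $h_y$ in case (ii) of a deletion, and $g$ is a member of $G_y$ by Invariant 5. By Lemma 8, a call to flatten($G_y$) completed before $h$ was retired.

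Let $h'$ be the child of $h$ on the path from $g$ to $h$. The claim is immediate if $g=h'$, so suppose $g\ne h'$. The Handle $h'$ is a member of $G_y$ other than its leader, so it was retired before that call began. By induction, the Handle $p$ obtained for $g$ on line 52 is $h'$ or a proper ancestor of $h'$.

In the second case we are done. In the first case $q=h$. Then line 54 either sets $\mathrm{up}(g)$ to $h$, or fails because $\mathrm{up}(g)$ has already moved above $h'$. ∎

**Lemma 10.** *Suppose relocate($h$) is called after the state $\mathrm{gone}(h)$ is read from $y$, and returns $P$. At some configuration during the call, $P$ is the current Position of $\mathrm{real}(y)$, and every Handle from which the call hops is already retired.*

*Proof.* The call visits only $h$ and its ancestors. If the last state it reads has a null parent, take the configuration given by Lemma 7 for that read, and apply Invariant 5.

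Otherwise the last four Handles visited, $g_1,g_2,g_3,g_4$, have equal rank, and $g_4$ is retired. The parent of $g_3$ lies on the path to $g_4$, so it also has this rank. When the call read $g_1.jump$, we had $\mathrm{up}(g_1)=g_2$, which lies strictly below $g_3$. By Lemma 9, $g_3$ was not yet retired at that time.

The Handle $g_4$ is retired later than $g_3$, so the deletion that retires $g_4$ commits during the call. Take the configuration just after that commit. All the Handles visited are then in the tree containing $g_4$, and are retired. The plan stores in $g_4$ the current Position of the Node that owns this tree, which is $\mathrm{real}(y)$. The state of $g_4$ never changes again, so this Position is $P$. ∎

### Part 3: Linearizability

An update that commits is linearized at its commit. An operation that returns from relocate is linearized at the configuration given by Lemma 10. An update that returns on line 27 or 28 is linearized at its last read on line 24. A destroyCursor is linearized at its invocation. Every other completed operation is linearized at the configuration given by Lemma 7 for its call to read.

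**Lemma 11.** *The implementation is linearizable.*

*Proof.* We show by induction over the linearization points that

- the listed non-sentinel Nodes are the items of the specified list,
- each response is the specified one, and
- each operation leaves in its cursor the Position that the cursor's specified item has just after the linearization point.

Consider an operation on a cursor whose previous operation left Position $P$, and let $y=P.node$. Every update linearized since then used another cursor. So the specified item of the cursor is $\mathrm{real}(y)$, and *invDel* is set exactly when $y$ is gone. If $y$ is listed, *invIns* is set exactly when the Position of $y$ differs from $P$.

The claim now follows from Lemma 10 for operations that relocate. It follows from Lemmas 6 and 8, with the tests on lines 27 and 28, for updates that commit. Each remaining operation other than destroyCursor reads one state, which is current at its linearization point. By Invariant 5, lines 5, 9–12, 27 and 28 compute the specified response and Position from that state. ∎

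## 7 Amortized Analysis

Fix a finite execution as in Theorem 2, and let $H$ be the number of hops on line 20. If $m=0$, every operation takes constant time and $H=0$, so assume $m\ge1$. Calls to relocate take $O(n+H)$ steps in total. Apart from those calls, an operation that is not an update takes constant time. We bound in turn the cost of contention, the cost of flatten, and $H$.

Let $N_r$ be the number of Handles of rank $r$, and let $W_r=d_0\cdots d_{r-1}=(r+1)!$. We have $N_0\le m+1$. Each Handle of rank $r+1$ is created by case (iii), which permanently removes at least $d_r$ Handles of rank $r$ from the Groups of listed Nodes. Hence
$$N_r\le (m+1)/W_r. \tag{1}$$

**Lemma 12.** *Outside relocate and flatten, updates take $O(\sum\dot u(op))$ steps, where the sum is over all updates.*

*Proof.* Let $q(op)$ be the number of updates that overlap an update $op$, including itself. Any two overlapping updates are both pending when the later one is invoked. So $\sum q(op)\le2\sum\dot u(op)$, and it suffices to bound the steps of $op$ by $O(q(op))$.

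We first show that $op$ calls help at most twice for each Info object. Assign real numbers to the Nodes in list order, giving each new Node the average of its neighbours' numbers. Suppose flag($I,v$) calls help($I'$), and that call in turn calls help. By line 46, neither $I$ nor $I'$ had committed when $v.box$ was read.

If $v$ were a Handle, Lemma 6 would make its Node flagged for both $I$ and $I'$, which is impossible. So $v$ is a Node. Its predecessor was flagged for $I$, and therefore not for $I'$. By Lemma 6, $v$ is the first target of $I'$. Thus the first target of $I'$ has a larger number than the first target of $I$.

It follows that a call to help($I$) nested inside another call to help($I$) makes no further call to help. Once any call to help($I$) returns, $op$ never sees a flag of $I$ again. This proves the bound of two. Only Info objects of overlapping updates are helped, so $op$ makes $O(q(op))$ calls to help and flag.

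Next, consider an iteration of the loop on line 23 or 44 that neither returns nor calls help. If it performs a flag CAS, then some flag CAS succeeds during the iteration, because only a flag CAS replaces an unflagged Box. Otherwise it ends on line 32, and a commit occurred between its two reads of Boxes. These iterations of $op$ are disjoint in time. Each overlapping update accounts for at most five successful flag CAS steps and one commit. So there are at most $6q(op)$ such iterations. ∎

**Lemma 13.** *Calls to flatten take $O(\sum\dot u(op))$ steps, where the sum is over all updates.*

*Proof.* Fix a Node $y$. Let $p_y$ be the number of deletions that flatten a Group with home $y$. Each of them has seen $y$ listed, and none can return before $y$ is gone. So they are all pending just before $y$ is deleted, or at the end of the execution if it never is. Each therefore has $\dot u(op)\ge p_y$, and $\sum_y p_y^2\le\sum\dot u(op)$.

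Whenever the Group of $y$ changes, its pair (rank, size) increases lexicographically. By line 29, each deletion flattens each Group at most once. Let $F_y$ be the total size of the Groups with home $y$, and let $r_y$ be their largest rank. A Group of rank $r$ has size at most $r+1$, so $F_y\le(r_y+1)^3$.

There are at most $2N_r$ Groups of rank $r$, since $N_r$ singletons allow at most $N_r$ unions. Each Group has one home. By (1),
$$\sum_yF_y^2\le\sum_r2N_r(r+1)^6=O(m).$$
The total cost is $O(\sum_y p_yF_y)$. The lemma follows from $p_yF_y\le p_y^2+F_y^2$ and $m\le\sum\dot u(op)$. ∎

**Lemma 14.** *An operation makes at most three hops from Handles of each rank. Assign each hop from a Handle $h$ to the deletion that retired $h$. The hops of one cursor are assigned to distinct deletions, each of which commits while the cursor is active.*

*Proof.* The first claim follows from lines 17 and 19, since ranks do not decrease during a climb.

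A climb from a gone Node $y$ starts at a Handle that was a root just before $y$ was deleted. That deletion comes after the linearization point of the cursor's previous operation, when $y$ was listed. Successive Handles in the climb are retired by successively later deletions. If the operation completes, Lemma 10 shows that all deletions assigned to it precede its own linearization point. So no deletion is assigned two hops of the same cursor, and each commits while the cursor is active. ∎

*Proof of Theorem 2.* Cursors are read-only by inspection of the code, and Lemma 11 gives linearizability. Lemmas 12 and 13 give the bound on steps in terms of $H$. By Lemma 14, a deletion $op$ is assigned at most $\dot c(op)$ hops. This proves statement 1. Finitely many operations therefore take finitely many steps, so the implementation is non-blocking.

For statement 2, there are at most $3kn$ hops from Handles of rank below $k$. By Lemma 14, there are at most $c$ hops from any one Handle. By (1),
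$$H\le3kn+c\sum_{r\ge k}N_r\le3kn+2c(m+1)/W_k=O(kn+cm/k!).$$

For statement 3, call a hop by $op$ from a Handle of rank $r$ *low* if $W_r\le\dot c(op)^2$, and *high* otherwise. An operation makes $O(\lambda(\dot c(op)))$ low hops.

Consider the high hops from one Handle of rank $r$. They are made by distinct cursors, each active from the retirement of the Handle until its own hop. So all these cursors are active at the earliest such hop. That hop is high, so there are fewer than $\sqrt{W_r}$ of them. By (1), the total number of high hops is at most $\sum_r(m+1)/\sqrt{W_r}=O(m)$. Since $m\le n$, statement 3 follows.

It remains to bound the space. By (1), every rank is $O(\lambda(m))$, so every Group has $O(\lambda(m))$ members. Suppose no update is pending, so that no Box is flagged. Consider the Group $G$ of a listed Node. The parent and jump pointers of its members lead to members of $G$.

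The *pos* components of the members, and the homes of $G$ and its constituent Groups, lead to $O(|G|)$ Nodes. Each of these Nodes once had a member of $G$ in its tree. So it is either listed or has state $\mathrm{gone}(h)$, where $h$ is that member or one of its ancestors. Such an $h$ is again a member of $G$. Thus $O(\ell\,\lambda(m))$ words are reachable from *head*.

In a solo history of $t$ operations, the cursor holds a current Position between operations, and $O(t)$ shared cells are allocated. So the live state has $O(\ell\log^2t)$ bits, and the implementation is compact. ∎

## 8 Conclusion

Among compact implementations with read-only cursors, the linear dependence on the number of cursors in Shafiei's update bound is necessary for constant-time moves. The amortized move cost needed to remove that dependence is $\Theta(\log c/\log\log c)$.

Our implementation uses slightly more than linear space. If we set $d_r=2$, every Group is a singleton and $O(\ell)$ words are reachable from *head* when no update is pending. The same proofs then give Theorem 2 with $2^k$ in place of $k!$, and with $1+\log\dot c(op)$ in place of $\lambda(\dot c(op))$. We do not know whether linear space allows the optimal trade-off.

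The lower bound does not cover cursors that write, or updaters that keep a large history accessible. It also uses no concurrency, so it does not show that the additive term $\dot u(op)$ is necessary.

## References

1. S. Alstrup, A. M. Ben-Amram and T. Rauhe. Worst-case and amortised optimality in union-find. STOC, 1999.
2. R. J. Anderson and H. Woll. Wait-free parallel algorithms for the union-find problem. STOC, 1991.
3. H. Attiya and A. Fouren. Lower bounds on the amortized time complexity of shared objects. OPODIS, 2017. Journal version with J. Ko.
4. G. Barnes. A method for implementing lock-free shared data structures. SPAA, 1993.
5. A. Berger, I. Keidar and A. Spiegelman. Integrated bounds for disintegrated storage. DISC, 2018. arXiv:1805.06265.
6. N. Blum. On the single-operation worst-case time complexity of the disjoint set union problem. *SIAM Journal on Computing* 15, 1986.
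7. M. Fomitchev and E. Ruppert. Lock-free linked lists and skip lists. PODC, 2004.
8. M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. STOC, 1989.
9. H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *Journal of Computer and System Sciences* 30, 1985.
10. M. Herlihy, V. Luchangco, M. Moir and W. N. Scherer III. Software transactional memory for dynamic-sized data structures. PODC, 2003.
11. S. V. Jayanti and R. E. Tarjan. Concurrent disjoint set union. *Distributed Computing* 34, 2021. arXiv:2003.01203.
12. N. Shafiei. Non-blocking doubly-linked lists with good amortized complexity. OPODIS, 2015. arXiv:1408.1935.
13. M. Smid. A data structure for the union-find problem having good single-operation complexity. *ALCOM Algorithms Review* 1, 1990.
14. N. Sulimany, T. Cory and E. Petrank. Adaptive snapshots require visible reads. arXiv:2608.13705, 2026.
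15. H. Sundell and P. Tsigas. Lock-free deques and doubly linked lists. *Journal of Parallel and Distributed Computing* 68, 2008.
16. J. Turek, D. Shasha and S. Prakash. Locking without blocking: making lock based concurrent data structure algorithms nonblocking. PODS, 1992.
17. J. D. Valois. Lock-free linked lists using compare-and-swap. PODC, 1995.
18. Y. Wei and Y. Yavari. Upper and lower bounds on the space complexity of multi-word single-writer registers. arXiv:2608.19167, 2026.
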